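# Multi-Antenna Dual-Blind Deconvolution of Radar and QAM Signals: A Sharp High-SNR Threshold Without Subspaces or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive joint radar-communications receiver observes a mixture in which neither the transmissions nor the channels are known. Published guarantees for this *dual-blind deconvolution* (DBD) problem require sparse channels and waveforms from known random subspaces. We determine when separation is possible with neither assumption, for one pulsed radar and any number of OFDM transmitters sending independent uniform square-QAM symbols. The channels consist of finitely many clusters, each with a direction of arrival and a closed delay-Doppler support. The answer depends on an explicit load $\rho$, which measures delay-Doppler area per spatial dimension.

We assume that the radar spectrum is bounded above and below, that some Doppler frequency is unoccupied, and that deep fades are rare. If $\rho<1$, a linear-time receiver with an uncalibrated array recovers the radar echo, and the communications channels and symbols up to constellation symmetries at each sample. For a fixed scene, its error is arbitrarily small once the frame and the signal-to-noise ratio (SNR) are large enough. If $\rho>1$, such recovery is impossible in general, even without noise and with all transmissions known. Under either of two further channel conditions, the remaining symmetry can be made constant over arbitrarily large blocks. The constants are not explicit.

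## 1. Introduction

When radar and communications systems share a band without coordination, a listening receiver must separate them with very little side information. Vargas et al. [2] formulated this task as DBD. Jacome et al. [1] extended it to an array, so that each path has a delay, a Doppler shift and a direction of arrival (DoA). They assume $L$ point targets, $Q$ point paths, and waveforms in known random subspaces of dimension $J$. With $M$ subcarriers, $P$ pulses and $N_R$ antennas, they state a sufficient condition of the form $MPN_R\gtrsim J\max(L,Q)$, up to incoherence and logarithmic factors. They leave open the case of several emitters with antenna gain and phase errors.

A passive listener does not choose the transmitted waveforms, and fully loaded OFDM signals lie in no proper subspace. Clutter and diffuse multipath are also not sparse. What the listener usually does know is the constellation. We ask how much scattering a blind receiver can tolerate with only this knowledge.

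The corresponding question for *known* probing signals has a classical answer. Kailath [3] and Bello [4] identified delay-Doppler area one as the limit for measuring a time-varying channel. Pfander and Walnut [5] proved this criterion, Pfander [6] treated several inputs and outputs, and Heckel and Bölcskei [7] treated unknown supports. Those results concern continuous-time operators and designed probes. We use the sampled OFDM model of [1], with every input unknown.

On the blind side, finite alphabets are known to identify constant mixtures [8, 9]. Pu et al. [10] recently separated co-channel OFDM sources using fourth-order statistics and asymmetric constellations. Their model has one path per source, and their equalizer needs at least as many antennas as sources. We know of no earlier sharp threshold for DBD with diffuse channels. Our contributions are as follows.

**1) A sharp threshold.** Under the assumptions of Section 2, blind separation at high SNR is possible when the load $\rho$ is below one. Above one, even a receiver that is given all transmissions fails (Theorem 1). Blindness therefore does not lower the admissible load.

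**2) Many emitters and uncalibrated antennas.** The number of communications emitters may exceed the number of antennas, which may be one. The receiver is not given the DoAs, supports, radar waveform or antenna gains. Only its four tuning parameters depend on the scene.

**3) Prediction of channels from their mixture.** We show that, for $\rho<1$, every individual channel can be predicted from the past of the mixture and the past symbols. The proof uses a zero-one law.

**4) Recovery of message blocks.** For stationary channels in a small known rectangle, or Rayleigh channels with known supports that have no translation coincidences, all but a small fraction of blocks of any prescribed size are decoded exactly, up to one rotation per emitter and a relabeling (Theorem 2).

Section 2 gives the model, and Section 3 gives the receiver and the theorems. Sections 4 and 5 contain the proofs. Section 6 concludes.

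We write $\mathbb T=\mathbb R/\mathbb Z$ and use $|\cdot|$ for area or cardinality. The orthogonal projection onto a subspace $V$ is $\mathbf P_V$. A *site* $i=(n,p)\in\mathbb Z^2$ is a subcarrier-pulse pair. We write $t\prec i$ if $t$ has an earlier pulse, or the same pulse and a lower subcarrier. For $\xi=(\tau,\nu)\in\mathbb T^2$, put $e_\xi(i)=e^{-\mathrm j2\pi(n\tau+p\nu)}$. Logarithms are natural.

## 2. System Model

### 2.1 Transmit signals

Emitter $0$ is the radar, and emitters $1,\dots,K$ are OFDM transmitters, with $K\ge1$. As in [1], pulses and symbols share one clock. The constellation is $\mathcal A=\mathcal P+\mathrm j\mathcal P$, where $\mathcal P=\{\pm1,\pm3,\dots\}$ is finite. Put $q=|\mathcal A|^K$ and fix $\kappa\ge1$.

**(A1)** The symbol vectors $\mathbf g_i=(g_{1,i},\dots,g_{K,i})$ are independent, uniform on $\mathcal A^K$, and independent of the channels and noise. The radar spectrum $s$ is any deterministic sequence with $\kappa^{-1}\le|s_n|\le\kappa$.

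Set $x_{0,i}=s_n$ and $x_{k,i}=g_{k,i}$ for $k\ge1$.

### 2.2 Channels

A *scene* is a finite list of clusters, at least one for each emitter. Cluster $c$ has an emitter $k(c)$, a nonempty closed support $\Omega_c\subset\mathbb T^2$, and a DoA $\beta_c\in\mathbb T$. Its steering vector is $\mathbf a_c=(e^{-\mathrm j2\pi l\beta_c})_{l=1}^{N_R}$. The channel of emitter $k$ is

$$\mathbf h_{k,i}=\boldsymbol\Gamma\sum_{c:\,k(c)=k}z_{c,i}\,\mathbf a_c ,$$

where $z_c$ is the gain of cluster $c$ and $\boldsymbol\Gamma$ models antenna errors.

**(A2)** Some line $\mathbb T\times\{\nu_0\}$ meets no $\Omega_c$. For every site $i$ and every finitely supported sequence $(u_t)$,

$$\mathbb E\Big|\sum_tu_tz_{c,i+t}\Big|^2\le\max_{\xi\in\Omega_c}\Big|\sum_tu_te_\xi(t)\Big|^2. \tag{1}$$

Inequality (1) holds for every wide-sense stationary field with power at most one and spectrum in $\Omega_c$. It also holds for deterministic sums $\sum_l\alpha_le_{\xi_l}$ with $\xi_l\in\Omega_c$ and $\sum_l|\alpha_l|\le1$. The channels of [1] are those in which each $\Omega_c$ is a point. Different clusters need not be independent.

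### 2.3 Overlaid multi-antenna receiver

On the frame $\mathcal F=\{1,\dots,M\}\times\{1,\dots,P\}$ we observe

$$\mathbf y_i=s_n\mathbf h_{0,i}+\sum_{k=1}^Kg_{k,i}\mathbf h_{k,i}+\boldsymbol\omega_i\in\mathbb C^{N_R}. \tag{2}$$

**(A3)** The unknown deterministic matrix $\boldsymbol\Gamma$ satisfies $\|\boldsymbol\Gamma\|,\|\boldsymbol\Gamma^{-1}\|\le\kappa$. The noise has any distribution with $\mathbb E\|\boldsymbol\omega_i\|^2\le\sigma^2$.

A diagonal $\boldsymbol\Gamma$ describes gain and phase errors, and a full matrix also describes mutual coupling.

Let $\mathbf r_i=s_n\mathbf h_{0,i}$ be the radar echo, and let $\mathbf f_i=(\mathbf r_i,\mathbf h_{1,i},\dots,\mathbf h_{K,i})$. For $\mathbf f=(\mathbf f^0,\dots,\mathbf f^K)$ and $\mathbf b\in\mathcal A^K$, define

$$\Phi(\mathbf f,\mathbf b)=\mathbf f^0+\sum_{k=1}^Kb_k\mathbf f^k,\qquad \Delta(\mathbf f)=\min_{\mathbf b\ne\mathbf b'}\|\Phi(\mathbf f,\mathbf b)-\Phi(\mathbf f,\mathbf b')\|.$$

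Thus $\mathbf y_i=\Phi(\mathbf f_i,\mathbf g_i)+\boldsymbol\omega_i$.

**(A4)** For a fixed function $\varphi$ with $\varphi(D)\to0$ as $D\downarrow0$, we have $\frac1{MP}\sum_{i\in\mathcal F}\mathbb P\{\Delta(\mathbf f_i)<D\}\le\varphi(D)$ for all $D>0$.

This says that a receiver knowing $\mathbf f_i$ could decode at high SNR. Independent stationary Rayleigh channels satisfy it with $\varphi(D)=O(D^2)$.

### 2.4 The load

**Definition 1.** Let $V_k(\xi)=\operatorname{span}\{\mathbf a_c:k(c)=k,\ \xi\in\Omega_c\}$. The *load* of the scene is

$$\rho=\max_{U\ne\{0\}}\ \frac1{\dim U}\sum_{k=0}^K\int_{\mathbb T^2}\dim\big(V_k(\xi)\cap U\big)\,d\xi, \tag{3}$$

where $U$ ranges over the subspaces of $\mathbb C^{N_R}$.

For one antenna, $\rho$ is the sum of the areas occupied by the $K+1$ channels. For example, a radar echo covering all delays and half of the Doppler axis, overlaid with four communications channels of area $0.1$ each, has $\rho=0.9$.

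For an array, suppose that the clusters of each emitter have disjoint supports. Then

$$\rho=\max\Big\{\frac1{N_R}\sum_c|\Omega_c|,\ \ \max_\beta\sum_{c:\,\beta_c=\beta}|\Omega_c|\Big\}. \tag{4}$$

Indeed, by the Vandermonde determinant, a proper subspace of dimension $d$ contains at most $d$ distinct steering vectors. The maximum in (3) is therefore attained at a line or at the whole space.

## 3. Recovery via Decision-Feedback Search

### 3.1 The receiver

A decision-feedback receiver predicts the channels from past samples and decisions, as in per-survivor processing [11]. We do not know the right predictor, so we search over a finite family of predictors, in the spirit of universal decoding [12].

The parameters are integers $m,w\ge1$ and tolerances $\gamma,\delta>0$. Let $\mathcal W_m=\{t\prec0:\|t\|_\infty\le m\}$. A *table* assigns to each pattern in $(\mathcal A^K)^{\mathcal W_m}$ a family $(\boldsymbol\Pi_t)_{t\in\mathcal W_m}$ of $(K+1)N_R\times N_R$ matrices. The real and imaginary parts of their entries lie in $2^{-m}\mathbb Z\cap[-2^m,2^m]$. The set $\mathcal T_m$ of tables is finite.

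Divide the frame into $w\times w$ blocks, ignoring incomplete ones. A *candidate* on a block $\mathcal B$ consists of symbols $(\mathbf g'_i)_{i\in\mathcal B}$ and one table for each subcarrier of $\mathcal B$. If $i+\mathcal W_m\subset\mathcal B$, the candidate predicts

$$\mathbf f'_i=\sum_{t\in\mathcal W_m}\boldsymbol\Pi_t\,\mathbf y_{i+t},$$

where the matrices are read from the table of subcarrier $n$ at the pattern $(\mathbf g'_{i+t})_{t\in\mathcal W_m}$. The candidate *locks* at $i$ if $i+\mathcal W_m\subset\mathcal B$ and

$$\|\mathbf y_i-\Phi(\mathbf f'_i,\mathbf g'_i)\|\le\gamma,\qquad\Delta(\mathbf f'_i)>2\gamma. \tag{5}$$

It is *accepted* if it locks at $(1-\delta)w^2$ or more sites.

On each block the receiver outputs $(\widehat{\mathbf f},\widehat{\mathbf g})=(\mathbf f',\mathbf g')$ from any accepted candidate. Outputs left undefined by this rule are arbitrary. For fixed parameters the work per block is constant, so the receiver uses $O(MP)$ arithmetic operations.

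### 3.2 Performance analysis

Let $\mathcal G$ be the finite group of $K\times K$ matrices with exactly one nonzero entry in each row and column, that entry being $\pm1$ or $\pm\mathrm j$. A matrix $\boldsymbol\Lambda\in\mathcal G$ acts on $\mathbf f$ by fixing $\mathbf f^0$ and replacing $\mathbf f^k$ with $\sum_l\Lambda_{kl}\mathbf f^l$. With the bar denoting entrywise conjugation,

$$\Phi(\boldsymbol\Lambda\mathbf f,\overline{\boldsymbol\Lambda}\mathbf b)=\Phi(\mathbf f,\mathbf b). \tag{6}$$

**Definition 2.** A site $i$ is *$\varepsilon$-correct* if some $\boldsymbol\Lambda_i\in\mathcal G$ satisfies $\|\widehat{\mathbf f}_i-\boldsymbol\Lambda_i\mathbf f_i\|\le\varepsilon$ and $\widehat{\mathbf g}_i=\overline{\boldsymbol\Lambda}_i\mathbf g_i$.

At such a site the radar echo has no ambiguity, and the $K$ communications signals $g_{k,i}\mathbf h_{k,i}$ are ambiguous only in their order.

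**Theorem 1.** *Fix $\mathcal A$, $\kappa$ and a scene.*

*(a) Suppose $\rho<1$, and fix $\varphi$ and $\varepsilon>0$. There are receiver parameters, $\sigma_0>0$ and $M_0$ with the following property. For all $M,P\ge M_0$, all $\sigma\le\sigma_0$ and all signals satisfying (A1)–(A4), the expected fraction of $\varepsilon$-correct sites is at least $1-\varepsilon$. Moreover, the conditional entropy of the symbols in the frame satisfies $H(\mathbf g\mid\mathbf y)\le\varepsilon MP$.*

*(b) Suppose $\rho>1$. There are $\varepsilon>0$ and independent stationary Gaussian gains, satisfying (1) and (A4) with $\varphi(D)=O(D^2)$, for which every estimator has an expected fraction of $\varepsilon$-correct sites at most $1-\varepsilon$. This holds for all $M,P$, even if $\sigma=0$ and the estimator knows $s$, $\mathbf g$, $\boldsymbol\Gamma$ and the scene.*

*Proof.* See Section 4. ∎

The noise level $\sigma_0$ does not depend on the frame size. The entropy bound shows that all remaining uncertainty about the messages, including the symmetries $\boldsymbol\Lambda_i$, has arbitrarily small rate.

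### 3.3 Recovery of transmit signals

Making $\boldsymbol\Lambda_i$ constant requires some knowledge of the supports. For instance, replacing $(g_{1,i},\mathbf h_{1,i})$ with $(\mathrm j^{n}g_{1,i},\mathrm j^{-n}\mathbf h_{1,i})$ shifts the delays by $1/4$ and leaves $\mathbf y$ unchanged.

**Theorem 2.** *In the setting of Theorem 1(a), fix the law of $\mathbf h=(\mathbf h_1,\dots,\mathbf h_K)$. Suppose that the receiver knows closed sets $\Theta_1,\dots,\Theta_K$ and that one of the following holds.*

*(i) The field $\mathbf h$ is strictly stationary. All $\Theta_k$ equal one rectangle with sides shorter than $1/(4K)$, whose interior contains every communications cluster.*

*(ii) The communications gains $z_c$ are independent stationary circular Gaussian fields, with spectral densities bounded above and below by positive constants on $\Omega_c$. Each $\Theta_k$ equals $\bigcup_{k(c)=k}\Omega_c$, and $|(\Theta_l+\zeta)\,\triangle\,\Theta_k|>0$ for all $k,l$ and all $\zeta\ne0$.*

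*Then, for every $\varepsilon>0$ and integer $\ell\ge1$, there is an $O(MP)$ receiver with the following property for all sufficiently small $\sigma$ and large $M,P$. In all but an expected fraction $\varepsilon$ of the $\ell\times\ell$ squares of the frame, every site is $\varepsilon$-correct with one common $\boldsymbol\Lambda$.*

*Proof.* See Section 5. ∎

Case (ii) puts no further limit on the area of the supports. It includes emitters that share any rectangle with sides shorter than one.

Once $\mathbf r$ is isolated, factoring it as $s_n\mathbf h_{0,i}$ is a radar-only problem. For $L$ point targets with distinct Dopplers and $P\ge2L$, Prony's method applied to the exact echo gives each $\nu_l$ and its coefficient $\alpha_ls_ne^{-\mathrm j2\pi n\tau_l}\boldsymbol\Gamma\mathbf a_l$. These coefficients give the relative delays, the relative DoAs when $\boldsymbol\Gamma$ is diagonal, and $s$ up to scale and linear phase. For diffuse echoes the factorization can be non-unique even without communications. This is why the theorems are stated for the echo.

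## 4. Proof of Theorem 1

Sections 4.1–4.3 construct tables that lock on the true symbols. Sections 4.4 and 4.5 show that every accepted candidate is nearly correct. Section 4.6 proves the converse.

### 4.1 Balancing the array

The first lemma is a variant of the radial isotropic position of Barthe and Forster [13, 14].

**Lemma 1.** *Let $V_j$ be finitely many subspaces of $\mathbb C^N$, with weights $d_j\ge0$. Suppose $\sum_jd_j\dim(V_j\cap U)<\dim U$ for every subspace $U\ne\{0\}$. Then some invertible $\mathbf W$ satisfies $\|\sum_jd_j\mathbf P_{\mathbf WV_j}\|<1$.*

*Proof.* Discard the zero subspaces, and let the columns of $\mathbf B_j$ be an orthonormal basis of $V_j$. For positive definite $\mathbf S$, put

$$\Psi(\mathbf S)=\sum_jd_j\log\det(\mathbf B_j^H\mathbf S\mathbf B_j)-\log\det\mathbf S+\operatorname{Tr}\mathbf S.$$

We show that the infimum is attained. Take a minimizing sequence, with eigenvalues $\lambda_1\le\dots\le\lambda_N$, whose orthonormal eigenbases converge. Let $U_t$ be the span of the first $t$ limiting eigenvectors. Let $\mathcal I_j$ be the set of $t$ at which $\dim(V_j\cap U_t)$ increases.

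In the limiting basis, $V_j$ has a basis whose last nonzero coordinates are the elements of $\mathcal I_j$. So the minor of $\mathbf B_j$ on the rows $\mathcal I_j$ is nonzero. By the Cauchy–Binet formula, eventually $\det(\mathbf B_j^H\mathbf S\mathbf B_j)\ge c_0\prod_{t\in\mathcal I_j}\lambda_t$ with $c_0>0$.

Put $b_t=t-\sum_jd_j\dim(V_j\cap U_t)$, which is positive for $t\ge1$. Summation by parts gives

$$\Psi(\mathbf S)\ge\sum_{t<N}b_t\log\frac{\lambda_{t+1}}{\lambda_t}+\lambda_N-b_N\log\lambda_N-C.$$

Hence $\lambda_N$ stays in a compact subset of $(0,\infty)$ and the eigenvalue ratios stay bounded. A minimizer $\mathbf S$ therefore exists. At it,

$$\sum_jd_j\mathbf B_j(\mathbf B_j^H\mathbf S\mathbf B_j)^{-1}\mathbf B_j^H=\mathbf S^{-1}-\mathbf I.$$

Multiplying on both sides by $\mathbf W=\mathbf S^{1/2}$ gives $\sum_jd_j\mathbf P_{\mathbf WV_j}=\mathbf I-\mathbf S$. This matrix is positive semidefinite, so its norm is below one. ∎

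### 4.2 The past of the mixture determines every channel

Let $\Omega_c^\theta$ be the closed $\theta$-neighborhood of $\Omega_c$, and define $V_k^\theta$ from these sets. The enlarged scene has load at most $\rho+\sum_c|\Omega_c^\theta\setminus\Omega_c|$. The supports are closed, so this tends to $\rho$ as $\theta\downarrow0$. Fix $\theta_0>0$ such that, for $\theta<\theta_0$, the enlarged scene has load below one and avoids an interval of Doppler frequencies.

Let $\mathcal H^\theta$ be the Hilbert space of square-summable fields $F=(F_0,\dots,F_K)$ on $\mathbb Z^2$ of the form

$$F_k(t)=\int_{\mathbb T^2}e_\xi(t)\widehat F_k(\xi)\,d\xi,\qquad\widehat F_k(\xi)\in V_k^\theta(\xi)\ \text{ a.e.}$$

Write $\mathbf X_tF(t)=\sum_kx_{k,t}F_k(t)$.

**Lemma 2.** *Suppose $\rho<1$. Let $s$ be any stationary random sequence with $\kappa^{-1}\le|s_n|\le\kappa$, independent of the symbols $(\mathbf g_t)_{t\in\mathbb Z^2}$. There is $\theta>0$ such that, almost surely, every $F\in\mathcal H^\theta$ with $\mathbf X_tF(t)=0$ for all $t\prec0$ satisfies $F(0)=0$.*

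*Proof.* Define

$$\mathcal S_i^\theta=\{F\in\mathcal H^\theta:\mathbf X_tF(t)=0\text{ for all }t\prec i\},\qquad\mathcal E_i^\theta=\{F(i):F\in\mathcal S_i^\theta\}.$$

These random subspaces are measurable. The projection onto $\mathcal S_i^\theta$ is a strong limit of projections defined by finitely many constraints, and $\mathcal E_i^\theta$ is the range of its $(i,i)$ block.

The function $\theta\mapsto\mathbb E\dim\mathcal E_0^\theta$ is nondecreasing. Fix a continuity point $\theta\in(0,\theta_0)$. Then

$$\mathcal E_0^\theta=\bigcap_{\theta'>\theta}\mathcal E_0^{\theta'}\quad\text{almost surely.} \tag{7}$$

We now omit the superscript $\theta$ on $\mathcal S_i$ and $\mathcal E_i$.

Applying one invertible matrix to every $F_k$ changes neither the constraints nor the conclusion. Each $V_k^\theta$ takes finitely many values, so Lemma 1 lets us assume

$$\Big\|\sum_k\mathbf R_k\Big\|<1,\qquad\mathbf R_k=\int\mathbf P_{V_k^\theta(\xi)}\,d\xi. \tag{8}$$

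*Step 1: $\mathcal E_0$ does not depend on the symbols.* Let $\mathcal E^{(m)}\supset\mathcal E_0$ be the space obtained by dropping the constraints at the sites of $\mathcal W_m$. Given $\theta'>\theta$, choose $\zeta$ with $|\mathcal W_m|\,\|\zeta\|<\theta'-\theta$ and $e_\zeta(u)\ne1$ for all $u\in\mathcal W_m$. Put

$$\psi(t)=\prod_{u\in\mathcal W_m}\frac{e_\zeta(t)-e_\zeta(u)}{1-e_\zeta(u)}.$$

Then $\psi(0)=1$, $\psi$ vanishes on $\mathcal W_m$, and multiplication by $\psi$ maps $\mathcal H^\theta$ into $\mathcal H^{\theta'}$. If $F$ satisfies the remaining constraints, then $\psi F$ satisfies all of them and has the same value at $0$. Thus $\mathcal E^{(m)}\subset\mathcal E_0^{\theta'}$.

By (7), $\mathcal E_0=\mathcal E^{(m)}$ almost surely for every $m$. The space $\mathcal E^{(m)}$ depends only on $s$ and the symbols $\mathbf g_t$ with $\|t\|_\infty>m$. Kolmogorov's zero-one law, applied conditionally on $s$, shows that $\mathcal E_0$ is almost surely a function of $s$. By stationarity, $\mathcal E_{(n,p)}$ almost surely equals a space $\mathcal E[n]$ that does not depend on $p$.

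*Step 2: $\mathcal E[n]$ splits by emitter.* Fix $k\ge1$. Changing the signs of both $g_k$ and $F_k$ at all sites preserves the constraints and the law of the symbols. By Step 1, $\mathcal E[n]$ is therefore invariant under a sign change of its $k$-th block. It follows that $\mathcal E[n]=\bigoplus_{k=0}^KE_{n,k}$ for subspaces $E_{n,k}\subset\mathbb C^{N_R}$.

Put $U_n=\sum_kE_{n,k}$. Every $x_{k,i}$ is nonzero, so

$$\mathbf X_i\mathcal E_i=U_n\qquad\text{for }i=(n,p). \tag{9}$$

*Step 3: every $F\in\mathcal S_i$ satisfies $F(n,p)\in\mathcal E[n]$ at all sites.* If $(n,p)\prec i$, this follows from $\mathcal S_i\subset\mathcal S_{(n,p)}$. For the other sites, take $\mathbf u\perp\mathcal E[n]$. The square-summable sequence $p\mapsto\mathbf u^HF(n,p)$ vanishes on a half-line, and its Fourier transform vanishes on the unoccupied Doppler interval. A nonzero function in the Hardy space $H^2$ cannot vanish on a set of positive measure [15, Theorem 17.18]. So the sequence is zero.

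*Step 4: a dimension count.* Let $\mathcal D_i$ be the orthogonal complement in $\mathcal S_i$ of the kernel of $F\mapsto\mathbf X_iF(i)$. By (9), $\dim\mathcal D_{(n,p)}=\dim U_n$. If $i\prec i'$, then $\mathcal S_{i'}$ lies in that kernel. Hence the spaces $\mathcal D_i$ are mutually orthogonal.

Let $\mu(i,t)=\sum_F\|F(t)\|^2$, where $F$ runs over an orthonormal basis of $\mathcal D_i$. Then

$$\sum_t\mu(0,t)=\dim U_0.$$

By Step 3, every basis vector of every $\mathcal D_i$ has $F_k(0)\in U_0$. The functional $F\mapsto\mathbf u^HF_k(0)$ on $\mathcal H^\theta$ has squared norm $\mathbf u^H\mathbf R_k\mathbf u$. Apply Bessel's inequality to this functional, and sum over $k$ and over $\mathbf u$ in an orthonormal basis of $U_0$. This gives

$$\sum_i\mu(i,0)\le\sum_{\mathbf u}\mathbf u^H\Big(\sum_k\mathbf R_k\Big)\mathbf u\le\Big\|\sum_k\mathbf R_k\Big\|\dim U_0.$$

By stationarity, $\mathbb E\mu(0,t)=\mathbb E\mu(-t,0)$. The two sums therefore have the same expectation, which is the mass-transport principle [16]. By (8), $\mathbb E\dim U_0=0$. Hence $\mathcal E_0=\{0\}$ almost surely. ∎

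### 4.3 Finite predictors, uniformly in the radar waveform

Let $\iota_k$ place a vector of $\mathbb C^{N_R}$ in block $k$ of $\mathbb C^{(K+1)N_R}$. Call a site $i$ *$(m,\eta)$-good* if there are matrices $(\boldsymbol\Pi_t)_{t\in\mathcal W_m}$ of norm at most $m$ such that

$$\max_c\max_{\xi\in\Omega_c}\Big\|\iota_{k(c)}\mathbf a_c-\sum_{t\in\mathcal W_m}x_{k(c),i+t}\,e_\xi(t)\,\boldsymbol\Pi_t\mathbf a_c\Big\|<\eta. \tag{10}$$

This property depends only on $s$ and the symbols on $i+\mathcal W_m$.

**Lemma 3.** *Suppose $\rho<1$ and $\eta,\delta'>0$. There are $m$ and $M_1$ such that, for every waveform allowed by (A1) and every $M\ge M_1$, the expected fraction of sites of $\mathcal F$ that are not $(m,\eta)$-good is at most $\delta'$.*

*Proof.* First let $s$ be stationary, and take $\theta$ from Lemma 2. Almost surely, the coordinates of $F\mapsto F(0)$ vanish on the common kernel of the constraint functionals. They therefore lie in the closed span of those functionals. So for every $\eta'>0$ there are finitely many matrices $\boldsymbol\Pi'_t$, $t\prec0$, with

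$$\Big\|F(0)-\sum_t\boldsymbol\Pi'_t\mathbf X_tF(t)\Big\|\le\eta'\|F\|\qquad\text{for all }F\in\mathcal H^\theta.$$

Choose $\psi\in\ell^2(\mathbb Z^2)$ with $\psi(0)=1$ and spectrum in the ball of radius $\theta$. For $\xi\in\Omega_c$, the field $F=\psi e_\xi\,\iota_{k(c)}\mathbf a_c$ lies in $\mathcal H^\theta$ and has norm $\sqrt{N_R}\|\psi\|$. For small $\eta'$, the matrices $\boldsymbol\Pi_t=\psi(t)\boldsymbol\Pi'_t$ thus satisfy (10). Hence, almost surely, the origin is $(m,\eta)$-good for all large $m$.

Now let $B_m(s)$ be the probability, over the symbols, that the origin is not $(m,\eta)$-good. It is nonincreasing in $m$. Since (10) is a strict inequality, $B_m$ is upper semicontinuous on the space of allowed waveforms, which is compact in the product topology. We have just shown that $\int B_m\,d\mathsf Q\to0$ for every shift-invariant probability measure $\mathsf Q$ on this space.

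Suppose the lemma fails. For each $m$ there are then arbitrarily long stretches of shifts of allowed waveforms on which $B_m$ has average above $\delta'$. A weak limit of their empirical measures is a shift-invariant $\mathsf Q_m$ with $\int B_m\,d\mathsf Q_m\ge\delta'$. Let $\mathsf Q$ be a weak limit point of $(\mathsf Q_m)$. Monotonicity and upper semicontinuity give $\int B_m\,d\mathsf Q\ge\delta'$ for every $m$, a contradiction. ∎

### 4.4 The received constellation determines the channels

**Lemma 4.** *For $A,D,\varepsilon>0$ there is $\gamma\in(0,D/4)$ with the following property. Suppose $\|\mathbf f\|\le A$ and $\Delta(\mathbf f)\ge D$. Suppose also that $\mathbf f'$ and a map $\varpi:\mathcal A^K\to\mathcal A^K$ satisfy*

$$\|\Phi(\mathbf f,\mathbf b)-\Phi(\mathbf f',\varpi(\mathbf b))\|\le2\gamma\qquad\text{for all }\mathbf b.$$

*Then some $\boldsymbol\Lambda\in\mathcal G$ satisfies $\|\mathbf f'-\boldsymbol\Lambda\mathbf f\|\le\varepsilon$ and $\varpi(\mathbf b)=\overline{\boldsymbol\Lambda}\mathbf b$ for all $\mathbf b$.*

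*Proof.* Since $4\gamma<D$, the map $\varpi$ is injective and hence bijective. The vector $\mathbf f'$ is a fixed linear function of the points $\Phi(\mathbf f',\mathbf b)$, so it is bounded. There are finitely many maps $\varpi$. By compactness, it suffices to prove the statement with $\gamma=\varepsilon=0$.

In that case $\Phi(\mathbf f,\mathbf b)$ and $\Phi(\mathbf f',\mathbf b)$ have the same law for uniform $\mathbf b$. Their means give $\mathbf f^0=\mathbf f'^0$. Regard $\mathbf f^1,\mathrm j\mathbf f^1,\dots,\mathbf f^K,\mathrm j\mathbf f^K$ as real vectors $\mathbf v_1,\dots,\mathbf v_{2K}$, and define $\mathbf v'_l$ likewise. Then $\Phi(\mathbf f,\mathbf b)-\mathbf f^0$ is a combination of the $\mathbf v_l$ with independent coefficients uniform on $\mathcal P$.

The characteristic function of one coefficient is even and entire, and it vanishes at $\pi/2$. It is therefore not the exponential of a polynomial, so infinitely many even cumulants are nonzero. Comparing cumulants gives

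$$\sum_l\langle\mathbf z,\mathbf v_l\rangle^d=\sum_l\langle\mathbf z,\mathbf v'_l\rangle^d$$

for every real $\mathbf z$ and infinitely many even $d$. Letting $d\to\infty$ and removing the largest terms in turn shows that the multisets $\{|\langle\mathbf z,\mathbf v_l\rangle|\}$ and $\{|\langle\mathbf z,\mathbf v'_l\rangle|\}$ agree.

Thus $\prod_l(u-\langle\mathbf z,\mathbf v_l\rangle^2)=\prod_l(u-\langle\mathbf z,\mathbf v'_l\rangle^2)$ as polynomials in $(u,\mathbf z)$. By unique factorization, the two families of vectors agree up to order and signs. So the multiset union of the orbits $\{\pm\mathbf f^k,\pm\mathrm j\mathbf f^k\}$ is the same for $\mathbf f$ and $\mathbf f'$. This means $\mathbf f'=\boldsymbol\Lambda\mathbf f$ for some $\boldsymbol\Lambda\in\mathcal G$. Finally, (6) and $\Delta(\mathbf f)>0$ give $\varpi(\mathbf b)=\overline{\boldsymbol\Lambda}\mathbf b$. ∎

### 4.5 Proof of part (a)

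It suffices to obtain both conclusions with a constant multiple of $\varepsilon$. Let $H_2$ be the binary entropy. Choose $0<\delta\le\min(\varepsilon,1/2)$ with

$$H_2(\delta)+\delta\log q\le\frac{\varepsilon}{4q}. \tag{11}$$

By (1) and (A4), there are $A,D>0$ such that the expected fraction of sites with $\|\mathbf f_i\|>A$ or $\Delta(\mathbf f_i)<D$ is at most $\varepsilon\delta$. Take $\gamma$ from Lemma 4. Call $i$ *regular* if

$$\|\mathbf f_i\|\le A,\qquad\Delta(\mathbf f_i)\ge D,\qquad\|\boldsymbol\omega_i\|\le\gamma/2.$$

For small $\sigma_0$, the expected fraction of irregular sites is at most $2\varepsilon\delta$.

**The true symbols are usually accepted.** Let $\eta>0$, and take $m_1$ from Lemma 3 with $\delta'=\varepsilon\delta$. For each subcarrier $n$ and each $(m_1,\eta)$-good pattern, fix matrices satisfying (10). Enter into the table the matrices

$$\operatorname{blockdiag}(s_n\boldsymbol\Gamma,\boldsymbol\Gamma,\dots,\boldsymbol\Gamma)\,\boldsymbol\Pi_t\,\boldsymbol\Gamma^{-1},$$

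rounded to the grid of $\mathcal T_m$ for a large $m\ge m_1$. Set all other entries to zero. These tables and the true symbols form the *true candidate*.

Condition on the symbols, and consider a good site. Before rounding, and apart from the block-diagonal factor, the prediction error is

$$\sum_c\Big(z_{c,i}\,\iota_{k(c)}\mathbf a_c-\sum_tx_{k(c),i+t}\,z_{c,i+t}\,\boldsymbol\Pi_t\mathbf a_c\Big)-\sum_t\boldsymbol\Pi_t\boldsymbol\Gamma^{-1}\boldsymbol\omega_{i+t}.$$

By (1) and (10), each coordinate of each cluster term has mean square at most $\eta^2$. Also, $\mathbb E\|\mathbf y_t\|^2$ is bounded for $\sigma\le1$. The root mean square of $\mathbf f'_i-\mathbf f_i$ is therefore at most

$$C\eta+C'(\sigma+2^{-m}),$$

where $C$ depends only on the scene and $\kappa$, while $C'$ also depends on $\mathcal A$ and $m_1$. Choose $\eta$ first, and then $m$ and $\sigma_0$, so that at a good site

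$$\max_{\mathbf b}\|\Phi(\mathbf f'_i,\mathbf b)-\Phi(\mathbf f_i,\mathbf b)\|\le\gamma/2 \tag{12}$$

with probability at least $1-\varepsilon\delta$. At a regular site, (12) implies (5), because $\Delta(\mathbf f'_i)\ge D-\gamma>2\gamma$.

Next choose $w$ so large that

$$\frac{3m}w\le\varepsilon\delta,\qquad\frac{\log|\mathcal T_m|}w\le\frac\varepsilon{4q},\qquad e^{-\varepsilon w^2/(2q)}\le\min(\varepsilon,1/2). \tag{13}$$

Finally choose $M_0\ge M_1$ so that incomplete blocks cover at most a fraction $\varepsilon$ of the frame.

The first condition in (13) bounds the fraction of sites with $i+\mathcal W_m\not\subset\mathcal B$. So the true candidate fails to lock at no more than $5\varepsilon\delta MP$ sites of complete blocks, in expectation. By Markov's inequality, the blocks on which it is rejected cover an expected fraction at most $5\varepsilon$ of the frame.

**There are few accepted candidates.** Fix a block. The *description* of an accepted candidate consists of its tables, the set $\mathcal Z$ of sites where it does not lock, and its symbols on $\mathcal Z$. By (11) and (13), the number of possible descriptions is at most

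$$|\mathcal T_m|^w\,e^{w^2H_2(\delta)}\,q^{\delta w^2}\le e^{\varepsilon w^2/(2q)}. \tag{14}$$

A description defines a *run* through the block in the order $\prec$. On $\mathcal Z$ the run uses the stored symbols. Elsewhere it computes $\mathbf f'_i$ and chooses $\mathbf g'_i$ to minimize $\|\mathbf y_i-\Phi(\mathbf f'_i,\mathbf g'_i)\|$, with a fixed rule for ties. By (5) and induction, every accepted candidate coincides with the run of its description.

**Every accepted candidate is nearly correct.** Condition on the channels and the noise, and fix a description. In its run, $\mathbf f'_i$ depends only on the symbols $\mathbf g_t$ with $t\prec i$.

Call $i\notin\mathcal Z$ *mismatched* if, for some $\mathbf b$, the point $\Phi(\mathbf f_i,\mathbf b)+\boldsymbol\omega_i$ is farther than $\gamma$ from the set $\Phi(\mathbf f'_i,\mathcal A^K)$. Whether $i$ is mismatched is determined before $\mathbf g_i$ is drawn. At a mismatched site, the run fails to lock with conditional probability at least $1/q$.

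The probability that the run meets at least $\varepsilon w^2$ mismatched sites and locks at all of them is thus at most $e^{-\varepsilon w^2/q}$. By (14) and the union bound, with probability at least $1-\varepsilon$ every accepted candidate has fewer than $\varepsilon w^2$ mismatched sites.

Consider a site that is locked, regular and not mismatched. For each $\mathbf b$, let $\varpi(\mathbf b)$ label the unique point of $\Phi(\mathbf f'_i,\mathcal A^K)$ within $\gamma$ of $\Phi(\mathbf f_i,\mathbf b)+\boldsymbol\omega_i$. Then $\mathbf g'_i=\varpi(\mathbf g_i)$, and Lemma 4 shows that the site is $\varepsilon$-correct.

The exceptional sites have the following expected fractions:

- incomplete blocks, at most $\varepsilon$;
- blocks that reject the true candidate, at most $5\varepsilon$;
- blocks where the union bound fails, at most $\varepsilon$;
- unlocked, mismatched or irregular sites elsewhere, at most $4\varepsilon$.

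The total is at most $11\varepsilon$.

**Entropy.** The list of accepted symbol arrays on a block is a function of $\mathbf y$, and its size is bounded by (14). Given $\mathbf y$, describe the true array by one bit saying whether it is on the list, followed by its index or by the whole array. Summing over the frame gives $H(\mathbf g\mid\mathbf y)\le(2+6\log q)\varepsilon MP$. ∎

### 4.6 Proof of part (b)

Take independent circular Gaussian gains. Give $z_c$ the spectral density $1_{\Omega_c}$ if $|\Omega_c|>0$. Otherwise let it be a single path with a standard Gaussian amplitude. These gains satisfy (1). They satisfy (A4) because each difference of constellation points is a nonzero Gaussian vector.

Choose $U$ with

$$d:=\sum_k\int\dim(V_k(\xi)\cap U)\,d\xi>\dim U.$$

The spectral density of $\boldsymbol\Gamma^{-1}\mathbf h_k$ takes finitely many values and has range $V_k(\xi)$ almost everywhere. It therefore dominates $c_0\mathbf P_{V_k(\xi)\cap U}$ for some $c_0>0$. So we may write $\boldsymbol\Gamma^{-1}\mathbf h_k=\mathbf u_k+\mathbf u'_k$, where all the summands are independent Gaussian fields and $\mathbf u_k$ has this smaller density. Reveal every $\mathbf u'_k$ to the estimator.

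On the frame, the covariance of $\mathbf u=(\mathbf u_k)$ has norm at most $c_0$ and trace $c_0dMP$. The remaining data are the vectors $\sum_kx_{k,i}\mathbf u_{k,i}\in U$, which amount to at most $MP\dim U$ linear functionals of $\mathbf u$. Conditioning on them subtracts from the covariance a positive semidefinite matrix of rank at most $MP\dim U$ and norm at most $c_0$. The conditional covariance thus has trace at least $c_0(d-\dim U)MP$.

Each site contributes at most $c_0d$ to this trace. Apart from a known term, $\mathbf f_i$ is the image of $\mathbf u_i$ under a matrix whose inverse has norm at most $\kappa^2$. Hence, on a fixed positive fraction of the sites, some coordinate of $\mathbf f_i$ is conditionally Gaussian with variance at least a constant $c_1>0$.

At such a site, the probability that $\mathbf f_i$ lies within $\varepsilon$ of the $\mathcal G$-orbit of $\widehat{\mathbf f}_i$ is at most $|\mathcal G|\varepsilon^2/c_1$. Taking $\varepsilon$ small completes the proof. ∎

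## 5. Proof of Theorem 2

For a field $\mathbf u=(\mathbf u_1,\dots,\mathbf u_K)$ on a $v\times v$ tile $\mathcal Q$, define its out-of-band energy

$$\operatorname{Leak}(\mathbf u)=\sum_{k=1}^K\int_{\mathbb T^2\setminus\Theta_k}\Big\|\sum_{i\in\mathcal Q}\mathbf u_{k,i}\,\overline{e_\xi(i)}\Big\|^2d\xi.$$

Its square root is a seminorm bounded by $\|\mathbf u\|$. For a field $\boldsymbol\Lambda\in\mathcal G^{\mathcal Q}$, a *jump* is a pair of adjacent sites with different values.

**Lemma 5.** *Assume (i) or (ii). Let $\boldsymbol\Lambda\in\mathcal G^{\mathcal Q}$ be random, with any dependence on $\mathbf h$. If $\mathbb E\operatorname{Leak}(\boldsymbol\Lambda\mathbf h)=o(v^2)$ as $v\to\infty$, then the expected number of jumps is $o(v^2)$.*

*Proof under (i).* We extend the squaring argument used in sign retrieval [17]. Suppose the conclusion fails. Recenter at a uniformly random site and pass to a subsequential weak limit. This gives a stationary pair $(\mathbf h,\boldsymbol\Lambda)$ on $\mathbb Z^2$ in which $\boldsymbol\Lambda$ is nonconstant with positive probability.

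Put $\mathbf h'=\boldsymbol\Lambda\mathbf h$. Since $\|\mathbf h'_i\|=\|\mathbf h_i\|$ has a fixed square-integrable law, second moments converge along the subsequence. So the expected periodograms converge weakly to the spectral measure of $\mathbf h'$. By the hypothesis on $\operatorname{Leak}$, that measure is supported in the rectangle $\Theta=\Theta_1$. By (1), the same holds for $\mathbf h$.

After modulating both fields, assume $\Theta$ is centered at zero. Let $\Theta'$ be a slightly larger centered rectangle, still with sides shorter than $1/(4K)$. Interpolate both fields with a Schwartz kernel whose Fourier transform equals one on $\Theta$ and is supported in $\Theta'$. The samples grow at most polynomially, by the Borel–Cantelli lemma. Almost surely, we thus obtain polynomially bounded real-analytic extensions $\mathbf h(x),\mathbf h'(x)$ to $\mathbb R^2$, with spectrum in $\Theta'$.

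Consider the following polynomial in $u$ and $\mathbf z$:

$$\prod_k\big(u-(\mathbf z^T\mathbf h_k(x))^4\big)-\prod_k\big(u-(\mathbf z^T\mathbf h'_k(x))^4\big).$$

As a function of $x$, each coefficient vanishes on $\mathbb Z^2$. Its spectrum lies in $4K\Theta'$, a compact subset of $(-\frac12,\frac12)^2$. By the sampling theorem it vanishes everywhere. Unique factorization then gives $\mathbf h'(x)\in\mathcal G\,\mathbf h(x)$ for every $x$.

The real-analytic function $\prod_{\boldsymbol\Lambda_*\in\mathcal G}\|\mathbf h'(x)-\boldsymbol\Lambda_*\mathbf h(x)\|^2$ is therefore zero. So one factor is identically zero, and $\boldsymbol\Lambda_i\mathbf h_i=\boldsymbol\Lambda_*\mathbf h_i$ for all $i$. By (A4) and stationarity, the minimum distance $\Delta$ is almost surely positive at every site. Then (6) forces $\boldsymbol\Lambda_i=\boldsymbol\Lambda_*$ for all $i$, a contradiction.

*Proof under (ii).* Fix $a>0$ and a deterministic field $\boldsymbol\Lambda$ with at least $av^2$ jumps. Let $\widehat\Lambda_{kl}$ be the Fourier transform of its $(k,l)$ entry, extended by zero outside $\mathcal Q$. Independence and the lower bound on the densities give, for some $c_0>0$,

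$$\mathbb E\operatorname{Leak}(\boldsymbol\Lambda\mathbf h)\ge c_0\sum_{k,l}\int|\widehat\Lambda_{kl}(\zeta)|^2\,|(\Theta_l+\zeta)\setminus\Theta_k|\,d\zeta=\frac{c_0}2\sum_{k,l}\int|\widehat\Lambda_{kl}(\zeta)|^2\,|(\Theta_l+\zeta)\,\triangle\,\Theta_k|\,d\zeta.$$

The equality holds because all row and column sums of the matrix $(\|\Lambda_{kl}\|^2)$ equal $v^2$, so the terms $|\Theta_l|-|\Theta_k|$ cancel.

The area of each symmetric difference is continuous in $\zeta$ and positive for $\zeta\ne0$. By compactness it is at least $c_1(G(\zeta)-a/K)$ for some $c_1>0$, where

$$G(\zeta)=|1-e^{\mathrm j2\pi\zeta_1}|^2+|1-e^{\mathrm j2\pi\zeta_2}|^2.$$

Distinct elements of $\mathcal G$ have squared Frobenius distance at least $2$. Parseval's identity gives $\sum_{k,l}\int|\widehat\Lambda_{kl}|^2G\ge2av^2$ and $\sum_{k,l}\int|\widehat\Lambda_{kl}|^2=Kv^2$. Hence $\mathbb E\operatorname{Leak}(\boldsymbol\Lambda\mathbf h)\ge c_2v^2$, where $c_2>0$ does not depend on $\boldsymbol\Lambda$ or $v$.

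This Gaussian quadratic form has the law of $\sum_j\lambda_j|Z_j|^2$, with independent standard circular Gaussians $Z_j$. Here $\sum_j\lambda_j\ge c_2v^2$, and the upper bound on the densities gives $0\le\lambda_j\le C$. By Markov's inequality and the concavity of the logarithm,

$$\mathbb P\{\operatorname{Leak}(\boldsymbol\Lambda\mathbf h)\le\eta v^2\}\le e^{v^2}\prod_j\Big(1+\frac{\lambda_j}\eta\Big)^{-1}\le\Big[e\Big(1+\frac C\eta\Big)^{-c_2/C}\Big]^{v^2}.$$

For a small fixed $\eta$, this is at most $(2|\mathcal G|)^{-v^2}$. By the union bound, with probability at least $1-2^{-v^2}$, no field with $av^2$ or more jumps has out-of-band energy at most $\eta v^2$. The random field in the statement has energy at most $\eta v^2$ with probability tending to one. Since $a$ was arbitrary, the lemma follows. ∎

We now prove the theorem. Run the receiver of Theorem 1 with tolerance $1/v$. Let $\boldsymbol\Lambda_i$ be as in Definition 2 at correct sites, and the identity elsewhere. Project each estimate $\widehat{\mathbf h}_i$ of the communications channels onto the ball of radius $v^{1/4}$, and call the result $\widetilde{\mathbf h}_i$. Divide the frame into $v\times v$ tiles, with $M,P$ so large that incomplete tiles cover a fraction at most $1/v$.

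On a uniformly chosen tile,

$$\mathbb E\|\widetilde{\mathbf h}-\boldsymbol\Lambda\mathbf h\|^2=o(v^2). \tag{15}$$

Indeed, the error at a correct site with $\|\mathbf h_i\|\le v^{1/4}$ is at most $1/v$. Incorrect sites with $\|\mathbf h_i\|\le v^{1/4}$ contribute $O(v^{-1/2})$ to the mean squared error per site. The remaining sites contribute at most $4\,\mathbb E[\|\mathbf h_i\|^2;\ \|\mathbf h_i\|>v^{1/4}]$, which tends to zero.

On each tile, the receiver finds $\boldsymbol\Lambda'\in\mathcal G^{\mathcal Q}$ minimizing $\operatorname{Leak}(\boldsymbol\Lambda'\widetilde{\mathbf h})$ and outputs $(\boldsymbol\Lambda'_i\widehat{\mathbf f}_i,\overline{\boldsymbol\Lambda'_i}\,\widehat{\mathbf g}_i)$. This takes constant work per tile. Correct sites remain correct, now with symmetry $\boldsymbol\Lambda'_i\boldsymbol\Lambda_i$. Comparing $\boldsymbol\Lambda'$ with $\boldsymbol\Lambda^{-1}$ gives

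$$\operatorname{Leak}(\boldsymbol\Lambda'\boldsymbol\Lambda\mathbf h)^{1/2}\le\operatorname{Leak}(\mathbf h)^{1/2}+2\|\widetilde{\mathbf h}-\boldsymbol\Lambda\mathbf h\|.$$

The expected periodogram of $\mathbf h_k$ is its spectral measure convolved with the Fejér kernel. That measure is supported in the interior of $\Theta_k$ in case (i), and has a density vanishing off $\Theta_k$ in case (ii). In both cases $\mathbb E\operatorname{Leak}(\mathbf h)=o(v^2)$.

By (15) and Lemma 5, $\boldsymbol\Lambda'\boldsymbol\Lambda$ has $o(v^2)$ expected jumps per tile. Each jump or incorrect site affects at most $\ell^2$ squares, and a fraction $O(\ell/v)$ of the squares do not lie within a complete tile. Taking $v$ large proves the theorem. ∎

## 6. Summary and Discussion

For one radar and any number of QAM transmitters, under (A1)–(A4), the high-SNR threshold for blind separation is $\rho=1$. It is the same as the threshold with known transmissions, and antenna gain and phase errors do not move it. A cluster of area $|\Omega_c|$ covers about $MP|\Omega_c|$ resolution cells. The first term of (4) therefore says that the total number of occupied cells must stay below the number of samples $MPN_R$, with constant one and no logarithmic factor.

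The result has four limitations. First, the scene is fixed while the frame grows, so it does not cover a growing number of arbitrarily placed point targets. Second, Lemmas 2–4 use a zero-one law and compactness, and give no explicit window size or SNR. The constant in the linear running time may be very large. Third, the converse concerns joint recovery, and messages alone may remain decodable for some loads above one. Fourth, the case $\rho=1$ and scenes that occupy every Doppler frequency are not settled here.
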